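# On Progressive Channel Simulation: A Sharp Multi-Stage Strong Functional Representation Lemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong functional representation lemma says that a channel with mutual information $I$ can be simulated exactly with $I+\ln I+O(1)$ nats. Progressive compression asks for more: a single bit stream must simulate a sequence of outputs $Y_1,\dots,Y_n$, and be efficient wherever the receiver stops reading. In this paper, we determine the cost of this requirement. First, we prove a Kraft inequality that characterizes the achievable expected codelengths of every such problem to within $\ln n+8$ nats. We then show that, for any input $X$ and any number of stages, one stream delivers every $Y^k$ after $I(X;Y^k)+\sqrt{2I}+O(\ln I)$ nats on average, where $I=I(X;Y^n)$. We prove that the term $\sqrt{2I}$ is optimal, including its constant. More generally, we give a family of trade-offs between early and late stages, each achievable and unimprovable up to $O(\ln I)$. Finally, for $n$ uses of a memoryless channel with conditional information variance $V$, we show that the optimal overhead is asymptotic to $(3\kappa Vn)^{1/3}$, where $\kappa$ is a rate–distortion constant of Brownian motion.

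## I. Introduction

Suppose that $X,Y_1,\dots,Y_n$ have a joint law known to Alice and Bob, who also share randomness. Alice observes $X$ and writes one bit stream. As Bob reads it, he outputs $Y_1$, then $Y_2$, and so on, with exactly the prescribed joint law. He may stop at any stage, so for every $k$ the amount $L_k$ read by stage $k$ should be close to $I_k=I(X;Y^k)$. We call this *progressive channel simulation*. It underlies compression with diffusion models [8], and it gives one-shot codes for successive refinement [9].

A single stage is by now well understood. Its overhead above the mutual information $I$ is at most $\ln I+O(1)$ [2], [3], and the optimal constant term is known [6]. Goc and Flamich [1] introduced the channel simulation divergence $D_{CS}$ and showed that it governs the codelength of causal rejection samplers. Later work showed that it characterizes all one-stage codes to within one nat [4], [5].

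Much less is known about many stages. The usual method runs a one-stage code at each stage, conditionally on the past (e.g. [8], [11], and [10] for layered quantization). This pays the gap between $D_{CS}$ and the relative entropy again at every stage. Merging the stages into groups of $g$ nats gives an overhead of order $g+(I/g)\ln g$, which is $O(\sqrt{I\ln I})$ for the best $g$. The only lower bound we know of in the literature is the one-stage bound of order $\ln I$.

*Contributions.* We close this gap. In particular, we show that:

- Up to $\ln n+8$ nats, the achievable lengths are those that satisfy the Kraft inequality $\mathbb E\exp(\iota(X;Y^k,L^k)-L_k)\le1$ at every stage, where $\iota$ is the information density (Section III).
- Whenever $I_n\le I$, some code satisfies
$$\mathbb E L_k\le I_k+\sqrt{2I}+O(\ln I)\quad\text{for all }k,$$
and some code satisfies $\mathbb EL_k\le I_k+\sqrt{8I_k}+O(\ln I)$ for all $k$. The constants $2$ and $8$ are both optimal (Section IV).
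- For a memoryless channel, the optimal overhead is $(1+o(1))(3\kappa Vn)^{1/3}$ (Sections V and VI). The one-stage overhead is only $(\frac12+o(1))\ln n$ [4], [7].

Several ingredients come from earlier work. Tree codes for lossy compression go back to Jelinek [12], and we analyze ours with the spine method of [13]. Sending a description of the information density is a one-stage idea of Sriramu and Wagner [7]; see also [6]. The extremal pair in Section IV is inspired by the reversibility of Hammersley's process and of batch queues [14], [15], and by Verdú's one-sided distortion problem [16]. The likelihood ratio tests in our converse follow the pointwise approach of [17]. The cube-root mechanism is familiar from branching random walks [18].

## II. Background

*Notation.* Information and codelength are measured in nats. Random variables take values in standard Borel spaces, and $Y^k=(Y_1,\dots,Y_k)$. We write $\iota(X;Y)=\ln\frac{dP_{X|Y}}{dP_X}(X)$, with the value $+\infty$ on the singular part. We put $\iota_k=\iota(X;Y^k)$ and $\iota_0=0$, and we always assume $I_n<\infty$. If $Y$ is discrete given $Z$, then $H(Y|Z)=\mathbb E[-\ln P(Y|Z)]$. The letter $C$ denotes absolute constants.

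We use two elementary facts. By Jensen's inequality,
$$\mathbb E\max_j\zeta_j\le\ln\sum_j\mathbb Ee^{\zeta_j}.\tag{1}$$
Also, an integer-valued $K$ has $H(K)\le\ln(1+\mathbb E|K|)+2$, and $H(K)\to0$ as $\mathbb E|K|\to0$.

*The strong functional representation lemma* (SFRL) [2] states that for any $(X,Y)$ there is a $Z\perp X$ such that $Y$ is a function of $(X,Z)$ and
$$H(Y|Z)\le I(X;Y)+\ln\big(1+I(X;Y)/\ln2\big)+4\ln 2.\tag{2}$$

**Definition II.1 (Progressive code).** A progressive code consists of common randomness $Z\perp X$, a randomized encoder that maps $(X,Z)$ to a bit stream, and a decoder. The decoder knows $Z$, reads the stream from left to right, and outputs $Y_1,\dots,Y_n$ in order, deciding by itself when to do so. The law of $(X,Y^n)$ must be the prescribed one.

We write $L_k$ for $\ln2$ times the number of bits read when $Y_k$ is output. The *redundancies* are $\Delta_k=\mathbb EL_k-I_k$, and $\Delta^*$ is the infimum of $\max_k\Delta_k$ over all codes.

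The following standard facts reduce the problem to choosing $Z$. Throughout, $\ell_k=-\ln P(Y^k|Z)$ and $\ell_0=0$.

**Lemma II.1.** *Let $Z\perp X$, and let $Y^n$ be discrete given $Z$. Then:*

(I) *Every code with common randomness $Z$ has $\mathbb E\ell_k\le\mathbb EL_k$.* **(Entropy bound)**

(II) *Some code has $\mathbb EL_k\le\mathbb E\ell_k+3$ for all $k$.* **(Interval coding)**

(III) *$P_{X|Z,Y^k}\le e^{\ell_k}P_X$.* **(Posterior bound)**

*Proof.* (I): Given $Z$, the strings read by stage $k$ form a prefix-free set, and they determine $Y^k$.

(II): As in [19], given $Z$, assign nested subintervals of $[0,1]$ of lengths $P(y^k|Z)$ to the outputs. Alice samples $Y^n$ given $(X,Z)$ and sends the binary expansion of a uniform point in its interval. Given $(Z,Y^k)$, this point is uniform in the interval of $Y^k$. Its distance from the endpoints is therefore $\theta e^{-\ell_k}/2$, with $\theta$ uniform on $[0,1]$. Hence $L_k\le\ell_k+\ln(4/\theta)$.

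(III): By Bayes' rule, the density is $P(Y^k|X,Z)/P(Y^k|Z)$. ∎

Adding the encoder's private randomness to $Z$ makes $Y^n$ a function of $(X,Z)$ and does not increase $H(Y^k|Z)$. Thus every upper bound below is also a functional representation lemma in which one $Z$ serves all $k$.

## III. A Kraft Inequality for Channel Simulation

The lengths of a code reveal information about the input. The next theorem says that a code must pay for the information in its outputs and its lengths together, and for little else.

**Theorem III.1.** *Let $U_1,\dots,U_n$ be jointly distributed with $(X,Y^n)$, and put $O_k=(Y_k,U_k)$. Let $a_k$ be integrable functions of $O^k$ such that*
$$\mathbb E\exp\big(\iota(X;O^k)-a_k\big)\le1\quad\text{for all }k.\tag{3}$$
*Then some progressive code has $\mathbb EL_k\le\mathbb Ea_k+\ln n+8$ for all $k$. Conversely, every progressive code satisfies (3) with $U_k=a_k=L_k$.*

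If $n=1$, $Y_1=X$ is discrete and $L_1$ is a function of $X$, then (3) is the classical Kraft inequality.

*Proof.* We start with the converse. Let $M$ be the string read by stage $k$. By Bayes' rule, $\rho=dP_{X|Z,M}/dP_X$ is at most $1/P(M|Z)$. Since $O^k$ is a function of $(Z,M)$, the density $r=dP_{X|O^k}/dP_X$ satisfies $r(x)=\mathbb E[\rho(x)|O^k]$. By Jensen's inequality and the classical Kraft inequality,
$$\mathbb E[r(X)e^{-L_k}]=\mathbb E\Big[e^{-L_k}\!\int r^2dP_X\Big]\le\mathbb E\Big[e^{-L_k}\!\int\rho^2dP_X\Big]\le\mathbb E\frac{e^{-L_k}}{P(M|Z)}\le1 .$$

For the direct part, replace $a_k$ by $a_k+\ln n$ and set $a_0=0$. Let $r_k(x,o^k)$ be the density of $P_{X,O^k}$ with respect to $P_X\otimes P_{O^k}$. Since $\mathbb E[r_k|O^k]=\int r_k^2\,dP_X\ge1$, we have
$$\sum_{k=1}^n\mathbb Ee^{-a_k}\le\sum_{k=1}^n\mathbb E[r_ke^{-a_k}]\le1.\tag{4}$$

Define a random tree of depth $n$ as follows. The children of a node labelled $o^{k-1}$ are the points $(o_k,\tau)$ of a Poisson process with intensity $P(do_k|o^{k-1})\,d\tau$ on the set $\{0\le\tau\le e^{a_k-a_{k-1}}\}$. They are listed by increasing $\tau$ and labelled $o^k$. Call the law of this tree $\mathsf P$.

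For $o=o^n$, define $\mathsf P_o$ by starting from a path, the *spine*, with labels $o^1,\dots,o^n$ and uniformly distributed $\tau$'s. Every node, including those on the spine, then receives ordinary offspring as above. Applying the Mecke equation [20, Thm. 4.1] once per level gives, for measurable $G\ge0$,
$$\mathbb E_{\mathsf P}\sum_{|v|=n}e^{-a_n(o_v)}G(\mathcal T,o_v)=\int\mathbb E_{\mathsf P_o}G(\mathcal T,o)\,P_{O^n}(do).$$
Here $o_v$ is the label of the node $v$ and $|v|$ is its depth.

Given $(X,O^n)$, draw $\mathcal T\sim\mathsf P_{O^n}$. By the last display, $P_{\mathcal T|X=x}$ has density
$$\Lambda(x,\mathcal T)=\sum_{|v|=n}e^{-a_n(o_v)}r_n(x,o_v)$$
with respect to $\mathsf P$. Put also $N_k=\sum_{|v|=k}e^{-a_k(o_v)}$.

Consider the nodes at depth $k$ whose last ancestor on the spine has depth $j<k$. Their labels have mean measure $e^{a_k-a_j}P(do^k|O^j)$. Summing over $j$, adding the spine node itself, and using (4), we get
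$$\mathbb E\Lambda(X,\mathcal T)=1+\sum_{j=1}^n\mathbb E[r_je^{-a_j}]\le2,\qquad \mathbb EN_k=1+\sum_{j=1}^k\mathbb Ee^{-a_j}\le2 .$$
The first bound gives $I(X;\mathcal T)\le\mathbb E\ln\Lambda\le\ln2$. Using $e^{-a_k(o_v)}/N_k$ as a coding distribution, the second gives $H(O^k|\mathcal T)\le\mathbb Ea_k+\ln2$.

Finally, apply (2) to $(X,\mathcal T)$, drawing $Z$ conditionally independently of $O^n$ given $(X,\mathcal T)$. Then $Z\perp X$ and
$$H(Y^k|Z)\le H(\mathcal T|Z)+H(O^k|\mathcal T)\le\mathbb Ea_k+7\ln2 .$$
Lemma II.1 (II) finishes the proof. ∎

We will verify (3) in the following way.

**Lemma III.1.** *Suppose that $P_{U^k|X,Y^k}$ has a density $f_k$ with respect to a probability kernel $\mu_k(\cdot|Y^k)$, and that $a_k\ge\iota_k+\ln f_k(U^k)$ almost surely. Then (3) holds.*

*In particular, suppose that $U^k$ is discrete given $Y^k$, and that $b_k\ge\iota_k$ is a function of $(Y^k,U^k)$. Then some code has*
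$$\mathbb EL_k\le\mathbb Eb_k+H(U^k|Y^k)+\ln n+8\quad\text{for all }k.\tag{5}$$

*Proof.* Let $\bar f_k$ be the density of $P_{U^k|Y^k}$. Then $\iota(X;O^k)=\iota_k+\ln(f_k/\bar f_k)$, so the left side of (3) is at most $\mathbb E[1/\bar f_k]\le1$. For (5), take $\mu_k=P_{U^k|Y^k}$ and $a_k=b_k-\ln P(U^k|Y^k)$. ∎

## IV. The Codelength of Progressive Codes

We now come to our main results. The idea is that Bob should stay about $h$ nats ahead of the information density. In the worst case, telling him its path to this accuracy costs $1/h$ nats per nat of information. His redundancy is the current lead plus the cost accumulated so far.

**Definition IV.1 (Margin).** Let $I\ge2$. A *margin* is a $1$-Lipschitz function $h:[0,I]\to[1,\infty)$ with $h(I)=1$ that is unimodal, i.e. non-decreasing up to some point of $[0,I]$ and non-increasing afterwards. We set $h=1$ beyond $I$ and define
$$\phi_h(t)=h(t)+\int_0^t\frac{du}{h(u)} .$$

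Note that $h\le I+1$ and that $\phi_h$ is $2$-Lipschitz.

**Theorem IV.1.** *Let $h$ be a margin on $[0,I]$. For every $n$ and every $(X,Y^n)$ with $I_n\le I$, some progressive code has*
$$\Delta_k\le\phi_h(I_k)+C\ln I\quad\text{for all }k.$$

*Proof.* We first make two reductions.

For $j=1,\dots,\lceil I\rceil$, let $k_j\ge0$ be the last stage with $I_{k_j}\le j$, and treat $Y^{k_j}$ as the $j$-th output. Every stage $k$ has some $k_j\ge k$ with $I_{k_j}\le I_k+1$. At a cost of $3$ nats, we may therefore assume $n\le I+1$.

Next, the achievable vectors $(\mathbb EL_k)_k$ form a convex set, because the common randomness can choose between codes. By the separating hyperplane theorem, it suffices to find, for each probability vector $w$, a code with
$$\sum_kw_k\big(\Delta_k-\phi_h(I_k)\big)\le C\ln I.\tag{6}$$
Each bracket is at least $-(3I+1)$. So we may replace $w_k$ by $(1-1/I)w_k+1/(nI)$, and assume that $w_k\ge1/(nI)$. Put $W_k=\sum_{j\ge k}w_j$.

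Let $\bar\iota_k=\max_{0\le j\le k}\iota_j$ and $t_k=\mathbb E\bar\iota_k$. For $j\le k$ we have $\mathbb Ee^{\iota_j-\iota_k}\le1$, so (1) gives
$$I_k\le t_k\le I_k+\ln(n+1).\tag{7}$$
Define the deterministic quantities
$$h_k=\max_{[t_{k-1},t_k]}h,\qquad\bar h_k=\max_{j\le k}h_j,\qquad v_k=W_k(1+1/\bar h_k).$$
The sequence $(h_k)$ is unimodal with $\min\{h_k,h_{k+1}\}=h(t_k)$, and $(v_k)$ is strictly decreasing. Put $s_k=1/v_{k+1}-1/v_k$ for $k<n$, and $s_n=1/v_n$.

The key step is the following random envelope. With independent standard exponentials $E_j$, let
$$F_k=\sum_{j\le k}v_j(\bar\iota_j-\bar\iota_{j-1}),\qquad\lambda_k=\min_{j\ge k}\big(F_j+E_j/s_j\big).$$
Set $\lambda_0=F_0=0$, $U_k=\lambda_k-\lambda_{k-1}$ and $x_k=\lambda_k-F_k$. Since $F$ is non-decreasing, $U_k\ge0$ and $x_k\ge0$. Summation by parts gives
$$\sum_{j\le k}\frac{U_j}{v_j}-\bar\iota_k=\frac{x_k}{v_k}-\sum_{j<k}s_jx_j\ \ge\ -\sum_{j<k}s_jx_j.\tag{8}$$

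We now bound the density of $U^k$ given $(X,Y^n)$. The hazard rate of $\lambda_k$, and hence its density, is at most $\sum_js_j\le2/v_n$. Going backwards, $\lambda_j=\min\{\lambda_{j+1},F_j+E_j/s_j\}$. Thus, given $\lambda_{j+1},\dots,\lambda_k$, the increment $U_{j+1}$ has density $e^{-s_jx_j}\mathbf 1[x_j\ge0]$ with respect to $\nu_j=\delta_0+s_j\mathrm{Leb}$ on $[0,\infty)$.

Changing variables from $\lambda_k$ to $U_1$ is a translation. So the density of $U^k$ with respect to $\mathrm{Leb}\otimes\nu_1\otimes\dots\otimes\nu_{k-1}$ is at most
$$\frac2{v_n}\exp\Big(-\sum_{j<k}s_jx_j\Big).\tag{9}$$
This bound depends on $(X,Y^n)$ only through $(X,Y^k)$, so it also holds given $(X,Y^k)$.

Put $m_j=v_jh_j$ and $\alpha_j=\ln(1+s_jm_{j+1})$. Let $\mu_k$ be the product measure under which $U_1$ is exponential with mean $m_1$ and $U_{j+1}$ has law $e^{-\alpha_j-u/m_{j+1}}\nu_j(du)$. By (8) and (9), Lemma III.1 applies with
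$$a_k=\ln\frac{2m_1}{v_n}+\sum_{j<k}\alpha_j+\sum_{j\le k}\Big(1+\frac1{h_j}\Big)\frac{U_j}{v_j},$$
which is a function of $U^k$ alone. Averaging over $k$,
$$\sum_kw_ka_k=\ln\frac{2m_1}{v_n}+\sum_{j<n}W_{j+1}\alpha_j+\sum_j\gamma_jU_j,\qquad\gamma_j=\frac{1+1/h_j}{1+1/\bar h_j}.\tag{10}$$

The first term of (10) is $O(\ln I)$. For the second term, note that
$$s_jv_{j+1}=1-\frac{v_{j+1}}{v_j}\le\frac{w_j}{W_j}+\frac1{\bar h_j}-\frac1{\bar h_{j+1}} .$$
If $h_{j+1}\le h_j$, this gives $e^{\alpha_j}\le1+h_{j+1}w_j/W_j$. Otherwise $\bar h_j=h_j$ and $\bar h_{j+1}=h_{j+1}$, and it gives $e^{\alpha_j}\le(h_{j+1}/h_j)(1+h_jw_j/W_j)$. By unimodality the logarithms of the ratios telescope, so
$$\sum_{j<n}W_{j+1}\alpha_j\le\sum_jw_jh(t_j)+\ln(I+1).$$

For the third term, write $U_j=(F_j-F_{j-1})+(x_j-x_{j-1})$. The sequence $(\gamma_j)$ is non-decreasing, so $\sum_j\gamma_j(x_j-x_{j-1})\le\gamma_nx_n$. The right side has mean $\gamma_nv_n\le2$. Therefore
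$$\sum_j\gamma_j\mathbb EU_j\le2+\sum_jW_j\Big(1+\frac1{h_j}\Big)(t_j-t_{j-1})\le2+\sum_kw_k\Big(t_k+\int_0^{t_k}\frac{du}{h(u)}\Big).$$

Altogether, $\sum_kw_k\mathbb Ea_k\le\sum_kw_k(t_k+\phi_h(t_k))+O(\ln I)$. Now (7) and Theorem III.1 give (6). ∎

Our second main result is that none of these profiles can be lowered by more than a logarithmic term.

**Theorem IV.2.** *Let $h$ be a margin on $[0,I]$. There is an $(X,Y^n)$ with $I_n=I$ such that every progressive code has*
$$\Delta_k\ge\phi_h(I_k)-C\ln I\quad\text{for some }k.$$

*Proof.* Let $n=\lceil I^2\rceil$ and $\varepsilon=I/n$, so that $n\varepsilon^2\le1$. Put $h_k=h(k\varepsilon)$ and $p_k=\varepsilon/h_k\le1/2$. Let $A_k$ be $0$ with probability $1-p_k$, and exponential with mean $h_k$ otherwise. Its law is
$$e^{-\alpha_k-a/h_k}(\delta_0+\tau_k\mathrm{Leb})(da),\qquad\alpha_k=-\ln(1-p_k),\quad\tau_k=\frac{p_k}{(1-p_k)h_k}.\tag{11}$$

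We realize $A_k$ as an information density. Let $q_k$ be its quantile function, let all $Y_k$ and $\theta_k$ be independent and uniform on $[0,1)$, and set
$$X_k=Y_k+\int_0^{\theta_k}e^{-q_k(u)}\,du\pmod 1 .$$
Then $X_k$ is uniform, and $A_k:=\iota(X_k;Y_k)=q_k(\theta_k)$ has law (11). Take $X=X^n$. The $A_k$ are independent of each other and of $Y^n$. Moreover $\iota_k=\sum_{j\le k}A_j$ and $I_k=k\varepsilon$.

Fix a code with finite expected lengths, and fix $\xi>0$. Put $D_j=\alpha_j+A_j/h_j$, and define recursively
$$g_k=\xi+\ell_k-\iota_k-\sum_{j\le k}D_j+\sum_{j<k}\tau_jg_j,\qquad R_k=\prod_{j\le k}e^{D_j-\tau_jg_j}\mathbf 1[g_j\ge0].$$
We claim that
$$\mathbb P[g_k<0\text{ for some }k]\le3ne^{-\xi/2}.\tag{12}$$

To see this, first regard the $\ell_j$ as constants, and let the $A_j$ be independent with laws (11). Then $g_j=G-(1+1/h_j)A_j$, where $G$ depends only on $A^{j-1}$. The conditional mean of the $j$-th factor of $R_k$ is $0$ if $G<0$. If $G\ge0$, it equals
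$$e^{-\tau_jG}+\frac{1-e^{-\tau_jG}}{1+1/h_j}\le1 .$$
Hence $\int R_{k-1}\,dP_{X|Y^k}\le1$ for every fixed value of $(Z,Y^k)$. By Lemma II.1 (III),
$$\mathbb E\big[e^{\iota_k-\ell_k}R_{k-1}\,\big|\,Z,Y^k\big]\le\int e^{\iota_k}R_{k-1}\,dP_X\le1 .$$

If $k$ is the first index with $g_k<0$, then $\ln(e^{\iota_k-\ell_k}R_{k-1})+D_k>\xi$. By Markov's inequality, the first summand exceeds $\xi/2$ with probability at most $e^{-\xi/2}$. Since $\alpha_k\le\ln2$, the second does so with probability at most $2e^{-\xi/2}$. This proves (12).

Now define $W_1=1$ and $W_{k+1}=W_k/(1+\tau_k)$. Let $w_k=W_k-W_{k+1}$ for $k<n$, and $w_n=W_n$, so that $w$ is a probability vector. For $k\ge2$,
$$W_kg_k-W_{k-1}g_{k-1}=W_k(\ell_k-\ell_{k-1}-A_k-D_k).$$
Summing gives $W_ng_n=\xi-\Gamma$, where
$$\Gamma=\sum_kW_kD_k-\sum_kw_k(\ell_k-\iota_k)$$
does not depend on $\xi$. By (12), $\mathbb P[\Gamma>\xi]\le3ne^{-\xi/2}$ for all $\xi>0$, so $\mathbb E\Gamma\le2\ln(3n)+2$. As $\mathbb ED_k=\alpha_k+p_k\ge2p_k$, we obtain
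$$\sum_kw_k\Delta_k\ge2\sum_kW_kp_k-2\ln(3n)-2.\tag{13}$$

It remains to compare (13) with $\phi_h$. For $k<n$ we have $w_kh_k\le W_k\tau_kh_k\le W_kp_k+2\varepsilon^2$, and $w_nh_n\le1$. Since $1/h$ is $1$-Lipschitz, $\int_0^{k\varepsilon}du/h\le\sum_{j\le k}p_j+1$. Thus
$$\sum_kw_k\phi_h(I_k)\le2\sum_kW_kp_k+4,$$
which together with (13) finishes the proof. ∎

Two choices of margin give the bounds announced in the introduction.

**Theorem IV.3.** *Let $I\ge2$. Then:*

(I) *The supremum of $\Delta^*$ over all problems with $I_n\le I$ is $\sqrt{2I}+O(\ln I)$.* **(Uniform redundancy)**

(II) *Every problem with $I_n\le I$ has a code with $\Delta_k\le\sqrt{8I_k}+O(\ln I)$ for all $k$. For $c<\sqrt8$, no bound of the form $c\sqrt{I_k}+o(\sqrt I)$ holds for all problems.* **(Stagewise redundancy)**

*Proof.* (I): The margin $h(t)=\sqrt{2(I-t)+1}$ has $\phi_h\equiv\sqrt{2I+1}$ on $[0,I]$.

(II): The margin $h(t)=\min\{\sqrt{2t+1},\,1+I-t\}$ has $\phi_h(t)\le2\sqrt{2t+1}+\ln(1+I)$ on $[0,I]$.

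For optimality, fix $0<c<\sqrt8$ and a large $t_0$, and solve
$$h'=\frac{c}{2\sqrt{t+t_0}}-\frac1h,\qquad h(0)=c\sqrt{t_0}.$$
Then $\phi_h(t)=c\sqrt{t+t_0}$. The function $z=h/\sqrt{t+t_0}$ satisfies
$$(t+t_0)z'=\frac c2-\frac z2-\frac1z\le\frac c2-\sqrt2<0 .$$
So $h$ first reaches $1$ at some time $I=O(t_0)$. Up to that time $|h'|\le1$, which forces $I\to\infty$ as $t_0\to\infty$. Also, $h''<0$ wherever $h'=0$, so $h$ is a margin on $[0,I]$. Theorem IV.2 gives a problem in which every code has a stage with
$$\Delta_k\ge c\sqrt{I_k+t_0}-C\ln I\ge c\sqrt{I_k}+\Omega(\sqrt I).\qquad∎$$

## V. The Brownian Envelope Constant

The worst-case information density above moves by rare, large jumps. For a memoryless channel it is a random walk, and the cost of tracking it is set by the following constant.

**Definition V.1 (Envelope constant).** Let $B$ be a standard Brownian motion on $[0,T]$. An *envelope* is a random càdlàg function $\lambda\ge B$, and its *gap* is $\frac1T\int_0^T\mathbb E[\lambda_t-B_t]\,dt$. Let $R(T)$ be the infimum of $I(B;\lambda)$ over envelopes with gap at most $1$. We define
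$$\kappa=\liminf_{T\to\infty}R(T)/T .$$

**Lemma V.1.** *Let $-\mathfrak a=-2.338\ldots$ be the first zero of the Airy function. Then:*

(I) *An envelope with gap at most $g$ has $I(B;\lambda)\ge R(T/g^2)$.* **(Scaling)**

(II) *$2\mathfrak a^3/27\le\kappa<\infty$.* **(Airy bound)**

(III) *Given $\epsilon>0$, if $T/g^2$ is large enough, there are $\Theta\perp B$ and an envelope with $\mathbb E[\lambda_t-B_t]\le g$ for every $t$ and $H(\lambda|\Theta)\le(\kappa+\epsilon)T/g^2$.* **(Stationarity)**

*Proof.* (I): This is Brownian scaling.

(II): On each $[i,i+1)$, let $\lambda$ be the ceiling of the supremum of $B$. This envelope has bounded gap and entropy $O(T)$, so $\kappa<\infty$ by (I).

For the lower bound, fix $s>0$. For a deterministic $\lambda$, let
$$\Psi(\lambda)=\mathbb E\big[e^{-s\int_0^T(\lambda-B)}\mathbf 1[\lambda\ge B]\big].$$
Suppose first that $\lambda$ is smooth and $\lambda_0>0$. Let $u(t,x)$ be the density of $\lambda_t-B_t$, killed at $0$ and at rate $sx$. It solves
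$$u_t=\tfrac12u_{xx}-\lambda'u_x-sxu,\qquad u(t,0)=0 .$$
Since $\int uu_x\,dx=0$, we have
$$\frac12\frac d{dt}\|u\|_2^2=-\int_0^\infty\Big(\frac12u_x^2+sxu^2\Big)dx\le-e_s\|u\|_2^2 .$$
Here $e_s=\mathfrak a(s^2/2)^{1/3}$ is the lowest Dirichlet eigenvalue of $-\frac12\partial_x^2+sx$ on the half-line.

Comparison with the heat kernel gives $\|u(1,\cdot)\|_2\le1$. The probability of surviving the last unit of time from $x$ is at most $\mathbb E[e^{-s(x+G)}\mathbf 1[x+G\ge0]]$, where $x+G$ is the integral of the path over that unit. As a function of $x$, this has $L^2$ norm at most $(2s)^{-1/2}$. By Cauchy–Schwarz, for $T\ge2$,
$$\Psi(\lambda)\le(2s)^{-1/2}e^{-e_s(T-2)} .$$
The bound extends to càdlàg $\lambda$ by smooth approximation from above in $L^1$.

By the Donsker–Varadhan inequality, an envelope with gap at most $1$ satisfies $I(B;\lambda)+sT\ge-\mathbb E\ln\Psi(\lambda)$. Hence $\kappa\ge\max_s(e_s-s)=2\mathfrak a^3/27$.

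(III): Fix $\eta>0$. Choose a large $T_0$ and an envelope on $[0,T_0]$ with gap at most $1$ and $I(B;\lambda)\le(\kappa+\eta)T_0$. By (2), its entropy given some independent randomness is at most $(\kappa+2\eta)T_0$.

Extend $B$ to $\mathbb R$, and cut the line at $\theta+T_0\mathbb Z$, with $\theta$ uniform on $[0,T_0]$. On each piece, apply an independent copy of this envelope to the increments of $B$. Then add the value of $B$ at the left endpoint, rounded up to $\eta\mathbb Z$. Let $\Theta$ collect $\theta$ and the independent randomness.

Encoded by differences, each rounded value costs $O(\ln(T_0/\eta))\le\eta T_0$ nats. So on $[0,T]$ we have $H(\lambda|\Theta)\le(\kappa+3\eta)(T+2T_0)$. Averaging over $\theta$ gives $\mathbb E[\lambda_t-B_t]\le1+\eta$ for every $t$. Now take $\eta$ small and rescale. ∎

## VI. Memoryless Channel Simulation

In this section, the pairs $(X_i,Y_i)$ are i.i.d. and $X=X^n$. Thus one stream must simulate the channel at every blocklength up to $n$. Put
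$$V=\mathbb E\operatorname{Var}[\iota(X_1;Y_1)|Y_1],\qquad\mu_k=\mathbb E[\iota_k|Y^k],\qquad S_k=\iota_k-\mu_k .$$
If $V=0$, then (5) with $b_k=\mu_k$ gives $\Delta^*\le\ln n+8$.

**Theorem VI.1.** *If $0<V<\infty$, then as $n\to\infty$,*
$$\Delta^*=(1+o(1))\,(3\kappa Vn)^{1/3}.$$

By Lemma V.1 (II), the constant $(3\kappa)^{1/3}$ is finite and exceeds $1.41$.

*Proof.* Put $N=(Vn)^{1/3}$. For a fixed $T$, we cut time into windows of $m=\lfloor TN^2/V\rfloor$ stages, so that $n/m\sim N/T$. For the window starting after stage $q$, let $\tilde S$ be the piecewise linear function on $[0,T]$ with $\tilde S(iT/m)=(S_{q+i}-S_q)/N$. Write $X_*$ and $Y_*$ for the inputs and outputs in this window. Both bounds rely on the following coupling.

**Lemma VI.1.** *Given $(X_*,Y_*)$, one can draw a Brownian motion $B$ such that $B\perp Y_*$ and $\mathbb E\|\tilde S-B\|_\infty\to0$.*

*Proof.* We may take $q=0$. Given the outputs, the increments of $S$ are independent and centered. By the strong law, almost surely their variances have Cesàro limit $V$ and Lindeberg's condition holds. By the invariance principle [21], the conditional law of $\tilde S$ converges weakly to Wiener measure.

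Doob's inequality bounds $\mathbb E[\|\tilde S\|_\infty^2|Y_*]$ by $4\operatorname{Var}[S_m|Y_*]/N^2$. This is almost surely bounded in $n$ and has mean at most $4T$. So the $1$-Wasserstein distance to Wiener measure tends to $0$ almost surely and in mean. Take optimal couplings, chosen measurably in $Y_*$. ∎

*Achievability.* Fix $\epsilon>0$, and for $u\in[0,1]$ put
$$g(u)=\big(3(\kappa+\epsilon)(1-u)+\epsilon^3\big)^{1/3},\quad\text{so that}\quad g(u)+\int_0^u\frac{\kappa+\epsilon}{g^2}=g(0).$$
Take $T$ large. Use $J=\lceil n/m\rceil$ windows, numbered from $0$, and pad the last with independent pairs.

In window $j$, draw $B^{(j)}$ by Lemma VI.1. Then draw $(\Theta_j,\lambda^{(j)})$ by Lemma V.1 (III), with gap $g(j/J)$. The $\Theta_j$ are independent of $(X,Y^n)$, so we may append them to $Y_1$ without changing any $\iota_k$.

Let $Q_j$ be $S_{jm}/N+\|\tilde S^{(j)}-B^{(j)}\|_\infty$, rounded up to $\epsilon\mathbb Z$. Encoded by differences, each $Q_j$ costs $O(\ln(T/\epsilon))\le\epsilon T$ nats. Set $U_{jm+1}=(Q_j,\lambda^{(j)})$, and let the other $U_k$ be constant. For $k=jm+i$ with $1\le i\le m$, define
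$$b_k=\mu_k+N\big(Q_j+\lambda^{(j)}(iT/m)\big)\ge\iota_k .$$
Uniformly in $k$, we have
$$\frac{\mathbb Eb_k-I_k}N\le g(j/J)+\epsilon+o(1),\qquad\frac{H(U^k|Y^k)}N\le\int_0^{j/J}\frac{\kappa+\epsilon}{g^2}+\epsilon+o(1).$$
By (5), $\limsup\Delta^*/N\le g(0)+2\epsilon$. Let $\epsilon\to0$.

*Converse.* Suppose that for infinitely many $n$ there are codes with $\max_k\Delta_k\le\delta N$. Put
$$c_k=\ln\frac{dP_{X^k|Z,Y^k}}{dP_{X^k|Y^k}}(X^k),\qquad C_k=\mathbb Ec_k=I(X^k;Z|Y^k),$$
with $c_0=0$. Lemma II.1 (III) gives $\iota_k+c_k\le\ell_k$, and hence $0\le C_k\le\delta N$.

For $q\le k$, memorylessness shows that $e^{c_q}$ integrates to $1$ under $P_{X^k|Y^k}$. Thus $\mathbb Ee^{c_q-c_k}\le1$, and by (1),
$$\mathbb E\max_{0\le i\le m}(c_q-c_{q+i})\le\ln(m+1).\tag{14}$$

Fix a complete window, starting after stage $q=jm$. Draw $B$ by Lemma VI.1 with fresh randomness, and let $\mathcal K=(Z,X^q,Y^{q+m})$. Since $B\perp Y_*$ and the pairs are independent,
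$$I(B;\mathcal K)\le I(X_*;\mathcal K|Y_*)=C_{q+m}-I(X^q;Z,Y_*|Y^q)\le C_{q+m}-C_q .$$

Let $\lambda^0$ be the piecewise linear function with
$$N\lambda^0(iT/m)=\ell_{q+i}-c_q-\iota_q-(\mu_{q+i}-\mu_q).$$
It is determined by $\mathcal K$. At $iT/m$, the function $N(\lambda^0-\tilde S)$ equals $\ell_{q+i}-\iota_{q+i}-c_q$. This is at least $c_{q+i}-c_q$, and its mean is at most $\delta N-C_q$.

By (14) and Lemma VI.1, there is a random variable $\zeta\ge0$ with $\lambda^0+\zeta\ge B$ and $\mathbb E\zeta\le\eta^2$, where $\eta=\eta(n)\to0$ does not depend on the window. Put $K=\lfloor\zeta/\eta\rfloor$, so that $\mathbb EK\le\eta$ and $H(K)=o(1)$. Then $\lambda=\lambda^0+\eta(K+1)$ is an envelope with
$$I(B;\lambda)\le C_{q+m}-C_q+o(1).$$

Fix $0<\epsilon<\kappa$, and put $g_j=\delta+\epsilon-C_{jm}/N\in[\epsilon,\delta+\epsilon]$. For large $n$, the gap of $\lambda$ is at most $g_j$. If $T$ was chosen large enough in terms of $\delta$ and $\epsilon$, Lemma V.1 (I) gives
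$$g_{j+1}\le g_j-\frac{(\kappa-\epsilon)T}{Ng_j^2},\qquad\text{so}\qquad g_{j+1}^3\le g_j^3-\frac{3(\kappa-\epsilon)T}N+O(N^{-2}).$$
Summing over the $\lfloor n/m\rfloor\sim N/T$ windows yields $(\delta+\epsilon)^3\ge3(\kappa-\epsilon)$. Letting $\epsilon\to0$ finishes the proof. ∎

## VII. Discussion and Future Work

In lossless coding, a progressive stream is almost free, since interval coding is within a constant of the entropy at every stage. We have shown that channel simulation behaves differently. Its logarithmic one-stage overhead grows to $\sqrt{2I}+O(\ln I)$ in the worst case, and to $(1+o(1))(3\kappa Vn)^{1/3}$ for memoryless channels. The Kraft inequality explains both: the decoder must follow the whole path of the information density.

Several questions remain open. First, we have not computed $\kappa$, nor the coefficient of the logarithmic term in Theorem IV.3. Second, our results concern codelength only. The encoder sees all of $X$ at the outset and uses a very large random tree, so it is natural to ask for the joint trade-off with runtime, in the spirit of [1]. Finally, we do not know whether some multi-stage analogue of $D_{CS}$ can replace the $\ln n$ in Theorem III.1 by a constant.
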